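\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{e}}

\begin{document}

\title{The exact constant in the closed-form Lagrange multiplier for two-stage robust optimization with binary uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lefebvre and Subramanyam proved that the difference $u-\ell$ of two objective bounds is an optimal Lagrange multiplier for two-stage robust problems with binary uncertainties and integer data, provided that a certain matrix is totally unimodular. We remove this hypothesis. For every integer matrix, we determine the least constant $\Gamma$ such that $\Gamma(u-\ell)$ is optimal in all instances with that matrix. In particular, we obtain a necessary and sufficient condition on the matrix for $u-\ell$ itself. For problems with indicator constraints, the corresponding condition is total equimodularity. We then derive an explicit multiplier of asymptotically optimal size, show that testing the condition is coNP-complete, and show that verifying a given multiplier is $\Delta_3^p$-complete. With continuous first-stage decisions, no finite multiplier need exist, and we give a sharp bound on the resulting gap.
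\end{abstract}

\section{Introduction}

In~\cite{LS}, Lefebvre and Subramanyam revisit the Lagrangian method of~\cite{S} for two-stage robust optimization with binary uncertain parameters. The method moves the uncertainty into the objective with one scalar multiplier, and it is exact once that multiplier is large enough. Their main theorem states that the difference $u-\ell$ of an upper and a lower bound on the objective suffices, provided that the data are integer and the columns of the continuous recourse variables and the uncertain parameters form a totally unimodular matrix. Without total unimodularity, they obtain a multiplier that is computable in polynomial time but grows factorially with the number of uncertain parameters. They suggest that their conditions might be generalized, and they leave open whether a given multiplier can be verified efficiently.

In this paper, we determine the best multiplier of the form $\gamma(u-\ell)$ for every integer matrix. Section~\ref{sec:background} recalls the setting, and Section~\ref{sec:examples} gives two examples that point to the relevant quantity. Section~\ref{sec:main} contains our main theorem, which expresses the least valid $\gamma$ through the circuits of the continuous recourse matrix. It contains \cite[Theorem~1]{LS} as a special case, and its counterpart for indicator constraints turns \cite[Theorem~2]{LS} into a characterization. Section~\ref{sec:complexity} reduces the multiplier of \cite[Theorem~3]{LS} to an asymptotically optimal size and settles the verification question. Section~\ref{sec:continuous} treats continuous first-stage decisions, and Section~\ref{sec:practice} discusses algorithmic consequences.

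Besides~\cite{LS,S}, the closest work concerns exact penalties for mixed-integer linear programs. A finite exact penalty parameter exists~\cite{FAS}, has polynomial size~\cite{GAD}, can be bounded through basis inverses~\cite{BNP}, and can be computed in polynomial time~\cite{LSch}. These results give sufficient values, whereas our bound is attained for every matrix. When the penalized variables are effectively binary, the coefficient $u-\ell$ is familiar from integer L-shaped cuts~\cite{LL}, and the tightest coefficient is expressed through the value function in~\cite{ZJS}. The difficulty here is that the penalized variables can be fractional.

\section{Background}\label{sec:background}

Following the notation of~\cite{LS}, we study the problem
\begin{equation}\label{P}\tag{$\mathcal P$}
Z=\inf_{x\in\X}\max_{\xi\in\Xi}\Q(x,\xi),\qquad
\Q(x,\xi)=\inf_{y\in\Y}\big\{c(\xi)^\top x+d(\xi)^\top y: Tx+Wy\ge h(\xi)\big\}.
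\end{equation}
The sets $\X\subseteq\R^{n_1}$, $\Y$ and $\Xi\subseteq\{0,1\}^{n_p}$ are nonempty, $c$ and $d$ are affine, and $h(\xi)=h_0+H\xi\in\R^m$. We exclude the trivial case $H=0$.

We split $y=(y_c,y_d)$ and $W=[W_c\ W_d]$ into continuous and discrete parts, and we let $\Y=B\times\Y_d$. Here $\Y_d$ is a set of integer vectors and $B\subseteq\R^{n_c}$ is an \emph{integer box}, that is, a nonempty set $\{y:\alpha\le y\le\beta\}$ with $\alpha_j\in\Z$ and $\beta_j\in\Z\cup\{+\infty\}$. The setting of~\cite{LS} is $B=\R^{n_c}_+$. We call an instance \emph{integral} if $\X\subseteq\Z^{n_1}$ and $T,W,H,h_0$ are integer. The costs may be arbitrary.

For $\lambda\ge0$, the Lagrangian introduced in~\cite{S} is
\begin{equation}\label{L}
\Lag(x,\xi,\lambda)=\inf_{y\in\Y,\ z\in[0,1]^{n_p}}\big\{c(\xi)^\top x+d(\xi)^\top y+\lambda\phi(z,\xi): Tx+Wy\ge h(z)\big\},
\end{equation}
where $\phi(z,\xi)=\one^\top z+\one^\top\xi-2z^\top\xi=\|z-\xi\|_1$ and $\one$ is the vector of ones. We write $\bar\Q(x)$ and $\bar\Lag(x,\lambda)$ for the maxima of $\Q$ and $\Lag$ over $\xi\in\Xi$. Choosing $z=\xi$ shows that $\Lag\le\Q$, and strong duality $\sup_\lambda\bar\Lag(x,\lambda)=\bar\Q(x)$ is proved in~\cite{S}. Accordingly, $\lambda$ is an \emph{optimal multiplier} for $x$ if $\bar\Lag(x,\lambda)=\bar\Q(x)$.

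As in~\cite{LS,S}, we assume that $c(\xi)^\top x+d(\xi)^\top y$ is bounded below over $(\xi,y)\in\Xi\times\Y$, and $\ell(x)$ denotes any finite lower bound. A decision $x$ is \emph{feasible} if $\bar\Q(x)<+\infty$, and $u(x)$ then denotes any finite upper bound on $\bar\Q(x)$. In this language, \cite[Theorem~1]{LS} says that $u(x)-\ell(x)$ is optimal for every feasible $x$ if the instance is integral and $[W_c\ {-H}]$ is totally unimodular.

Throughout, $\|\cdot\|$ is the largest absolute value of an entry, $e_i$ is a unit vector, $A_j$ is the $j$th column of $A$, and $A_{S,J}$ is the submatrix with rows $S$ and columns $J$. We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$.

\section{Two Examples}\label{sec:examples}

Let $N\ge2$, $\X=\{0\}$ and $\Xi=\{0,1\}$. In both examples, $\bar\Q(0)=1$, and we take $u=1$ and $\ell=0$. Consider first
\[
\Q(0,\xi)=\min\{y:\ y\ge\xi,\ Ny\ge N-1,\ y\in\R_+\}.
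\]
The proof in~\cite{LS} rests on the fact that the penalty at each vertex of~\eqref{L} is either zero or at least one. Here there is a vertex with $\phi(z,1)=1/N$, so that argument only yields the multiplier $N$. Nevertheless, $\lambda=1$ is optimal, since $y+(1-z)\ge1$ at every feasible point.

Consider next
\[
\Q(0,\xi)=\min\{y_N:\ y_1\ge\xi,\ \ y_i-y_{i-1}\ge\xi-1\ (2\le i\le N),\ \ y\in\R^N_+\}.
\]
Each of $W_c$ and $H$ is totally unimodular on its own. However,
\[
\bar\Lag(0,\lambda)=\min_{z\in[0,1]}\big\{(1-N(1-z))^++\lambda(1-z)\big\}=\min\{1,\lambda/N\},
\]
so no $\lambda<N$ is optimal.

In the second example, adding all constraints eliminates $y_1,\dots,y_{N-1}$ and gives $\xi$ the coefficient $N$. In the first, no nontrivial nonnegative combination of the constraints eliminates $y$. We show next that such combinations determine the multiplier.

\section{Necessary and Sufficient Conditions}\label{sec:main}

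Let $A\in\Z^{m\times n}$. A nonzero vector $\mu\in\Z^m$ with support $S$ is a \emph{row circuit} of $A$ if its entries have greatest common divisor one and, for some possibly empty $J\subseteq[n]$,
\begin{equation}\label{circuit}
\{\nu\in\R^m:\ \nu_i=0\ (i\notin S),\ \ \nu^\top A_j=0\ (j\in J)\}=\R\mu.
\end{equation}
Thus $\mu$ combines a minimal set of rows so as to eliminate the variables in $J$. Let $\C(A)$ be the finite set of row circuits and $\C_+(A)$ the subset of nonnegative ones. We define
\[
\Gamma(W_c,H)=\max_{\mu\in\C_+(W_c)}\|H^\top\mu\|,
\qquad
\kappa(W_c)=\max_{\mu\in\C(W_c)}\|\mu\|.
\]
The unit vectors are row circuits (take $J=\emptyset$), so $\Gamma(W_c,H)\ge\|H\|\ge1$. The number $\kappa$ is a variant of the circuit imbalance measures surveyed in~\cite{ENV}.

\begin{theorem}\label{thm:main}
Let $W_c$ and $H\ne0$ be integer matrices with $m$ rows, and let $\Gamma=\Gamma(W_c,H)$.
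\begin{enumerate}
\item Every integral instance of~\ref{P} with these matrices satisfies
\begin{equation}\label{key}
\Lag(x,\xi,\lambda)\ \ge\ \min\{\Q(x,\xi),\ \ell(x)+\lambda/\Gamma\}
\quad\text{for all }x\in\X,\ \xi\in\Xi,\ \lambda\ge0.
\end{equation}
In particular, $\Gamma\cdot(u(x)-\ell(x))$ is an optimal multiplier for every feasible $x$.
\item For every $\Xi\subseteq\{0,1\}^{n_p}$ on which no coordinate is constant, there is an integral instance with these matrices, $\X=\{0\}$, $\Y=\R^{n_c}_+\times\{0,1\}$, $u(0)=1$ and $\ell(0)=0$, in which no $\lambda<\Gamma$ is optimal.
\end{enumerate}
Hence $\gamma\cdot(u(x)-\ell(x))$ is optimal in all integral instances with matrices $W_c$ and $H$ if and only if $\gamma\ge\Gamma$. For $\gamma=1$, this is the condition
\begin{equation}\label{condition}
H^\top\mu\in\{0,\pm1\}^{n_p}\quad\text{for all }\mu\in\C_+(W_c).
\end{equation}
\end{theorem}

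In view of the first example, the proof cannot rely on the vertices of~\eqref{L}. Instead, we write a nearly feasible point as a convex combination of a feasible point, with weight $1-\theta$, and some other point of the box. Its cost is then at least $(1-\theta)\Q+\theta\ell$, and the penalty makes up the difference.

The next lemma provides this decomposition. Its proof reduces to a single inequality through the classical sign-compatible decomposition into circuits~\cite{R,CGST}. The last step is in the spirit of mixed-integer rounding~\cite{NW}. We allow a set $E$ of equality rows for later use.

\begin{lemma}\label{lem:split}
Let $A\in\Z^{m\times n}$, $b\in\Z^m$, $E\subseteq[m]$ and $0<\theta<1$, and let $y$ lie in an integer box $B$. Suppose that
\[
\mu^\top(b-Ay)\le\theta\quad\text{for all }\mu\in\C(A)\text{ with }\mu_i\ge0\ (i\notin E).
\]
Then $y=(1-\theta)y'+\theta y''$ for some $y',y''\in B$ such that $Ay'\ge b$, with equality in the rows $E$.
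\end{lemma}

\begin{proof}
Put $\rho_j(v)=v+(y_j-v)/(1-\theta)$ and $\rho_j(+\infty)=-\infty$. The points $y'$ and $y''=(y-(1-\theta)y')/\theta$ both lie in $B$ exactly when $y'$ lies in
\[
B'=\prod_{j\in[n]}\big[\max\{\alpha_j,\rho_j(\beta_j)\},\ \min\{\beta_j,\rho_j(\alpha_j)\}\big].
\]
This box is bounded and contains $y$. Suppose that none of its points satisfies the required system. By Farkas' lemma, there is $\bar\mu$ with $\bar\mu_i\ge0$ for $i\notin E$ and $\bar\mu^\top(b-Ap)>0$ for all $p\in B'$.

Let $\sigma_i,\tau_j\in\{\pm1\}$ be the signs of $\bar\mu_i$ and $\bar\mu^\top A_j$, where zero has sign $+1$. The rational cone
\[
\{\nu\in\R^m:\ \sigma_i\nu_i\ge0\ (i\in[m]),\ \ \tau_j\nu^\top A_j\ge0\ (j\in[n])\}
\]
is pointed and contains $\bar\mu$. The constraints that are tight on an extreme ray define a line, so each extreme ray is generated by a row circuit. Let $p_j$ be the upper end of the $j$th interval of $B'$ if $\tau_j=1$, and the lower end otherwise. Since $\bar\mu^\top(b-Ap)>0$, some row circuit $\mu$ in the cone satisfies
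\begin{equation}\label{violated}
\mu^\top(b-Ap)>0.
\end{equation}
Note that $\mu_i\ge0$ for $i\notin E$, and that $a=A^\top\mu$ satisfies $\tau_ja_j\ge0$ for all $j$.

For each $j$, there is a finite $v_j\in\{\alpha_j,\beta_j\}$ with
\begin{equation}\label{endpoint}
\tau_j(p_j-v_j)=\frac{(\tau_j(y_j-v_j))^+}{1-\theta}.
\end{equation}
Indeed, if $\tau_j=1$, take $v_j=\beta_j$ when $p_j=\beta_j$, and $v_j=\alpha_j$ otherwise. If $\tau_j=-1$, take $v_j=\alpha_j$ when $p_j=\alpha_j$, and $v_j=\beta_j$ otherwise.

The number $\delta=\mu^\top(b-Av)$ is an integer, and the hypothesis gives $a^\top(y-v)\ge\delta-\theta$. Multiplying~\eqref{endpoint} by $\tau_ja_j$ and summing over $j$, we obtain
\[
a^\top(p-v)=\frac{\sum_j(a_j(y_j-v_j))^+}{1-\theta}\ \ge\ \frac{(\delta-\theta)^+}{1-\theta}\ \ge\ \delta.
\]
The last inequality holds because either $\delta\le0$ or $\delta\ge1$. Hence $\mu^\top(b-Ap)=\delta-a^\top(p-v)\le0$, contradicting~\eqref{violated}.
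\end{proof}

For the lower bound, we show that every row circuit becomes critical for some right-hand side.

\begin{lemma}\label{lem:tight}
Let $\mu\in\C(A)$ have support $S$, and let $s\in\R^m$ satisfy $\mu^\top s=1$. Then there are $b\in\Z^m$ and $\hat y\in\R^n_+$ such that
\[
\mu^\top b=1,\qquad |A^\top\mu|^\top\hat y=0,\qquad A\hat y\ge b-s\ \text{ with equality in the rows }S,
\]
where the absolute value is taken entrywise.
\end{lemma}

\begin{proof}
Since the entries of $\mu$ are coprime, there is $b^0\in\Z^m$ with $\mu^\top b^0=1$. Let $J$ be as in~\eqref{circuit}. The column space of $A_{S,J}$ is the orthogonal complement of $\mu_S$, so it contains $(b^0-s)_S$. Choose $y^0\in\R^n$ supported in $J$ with $(Ay^0)_S=(b^0-s)_S$, and set
\[
\hat y=y^0-\lfloor y^0\rfloor,\qquad b_S=(b^0-A\lfloor y^0\rfloor)_S,\qquad b_i=\lfloor(A\hat y+s)_i\rfloor\quad(i\notin S).
\]
The third claim holds by construction. The first two hold because $\lfloor y^0\rfloor$ and $\hat y$ are supported in $J$, where $A^\top\mu$ vanishes.
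\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} Let $(y,z)$ be feasible in~\eqref{L} with objective value $V$, and put $\theta=\Gamma\phi(z,\xi)$. If $\theta=0$, then $z=\xi$ and $V\ge\Q(x,\xi)$. If $\theta\ge1$, then $V\ge\ell(x)+\lambda/\Gamma$.

Suppose that $0<\theta<1$. The vector $b=h(\xi)-Tx-W_dy_d$ is integer, and $b-W_cy_c\le H(\xi-z)$. Every $\mu\in\C_+(W_c)$ therefore satisfies
\[
\mu^\top(b-W_cy_c)\le\|H^\top\mu\|\,\|\xi-z\|_1\le\theta.
\]
Lemma~\ref{lem:split} with $E=\emptyset$ gives $y_c=(1-\theta)y'+\theta y''$, where $(y',y_d)$ is feasible for $\Q(x,\xi)$ and $(y'',y_d)\in\Y$. Since the cost is affine in $y_c$ and the penalty term equals $\theta\lambda/\Gamma$,
\[
V\ge(1-\theta)\,\Q(x,\xi)+\theta\,\big(\ell(x)+\lambda/\Gamma\big).
\]
This proves~\eqref{key}. If $\lambda\ge\Gamma(u(x)-\ell(x))$, then the minimum in~\eqref{key} equals $\Q(x,\xi)$ for every $\xi\in\Xi$, so $\lambda$ is optimal.

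\emph{Part 2.} Choose $\mu\in\C_+(W_c)$ and $j$ with $|\mu^\top H_j|=\Gamma$. Choose $\hat\xi\in\Xi$ with $\hat\xi_j=1$ if $\mu^\top H_j>0$, and with $\hat\xi_j=0$ otherwise. Then $\hat z=\hat\xi-e_j/(\mu^\top H_j)$ lies in $[0,1]^{n_p}$, and $\phi(\hat z,\hat\xi)=1/\Gamma$. Let $b$ and $\hat y$ be given by Lemma~\ref{lem:tight} for $A=W_c$ and $s=H_j/(\mu^\top H_j)$. Define an instance by $c=0$, $T=0$ and
\[
h_0=b-H\hat\xi,\qquad W_d=\Big(\max_{\xi\in\Xi}\|h(\xi)\|\Big)\one,\qquad
d_c=|W_c^\top\mu|,\qquad d_d(\xi)=1-\frac{\phi(\xi,\hat\xi)}{n_p}.
\]
All costs are nonnegative, so $\ell(0)=0$ is valid. The decision $(y_c,y_d)=(0,1)$ is feasible in every scenario. Hence $\Q(0,\hat\xi)\le1$, and $\Q(0,\xi)<1$ for $\xi\ne\hat\xi$. In scenario $\hat\xi$, every feasible decision with $y_d=0$ costs
\[
d_c^\top y_c\ge\mu^\top W_cy_c\ge\mu^\top b=1.
\]
Thus $\bar\Q(0)=1$, and this value is attained only at $\hat\xi$. Finally, $h(\hat z)=b-s$, so $(y_c,y_d,z)=(\hat y,0,\hat z)$ is feasible in~\eqref{L} and gives $\Lag(0,\hat\xi,\lambda)\le\lambda/\Gamma$. Therefore $\bar\Lag(0,\lambda)<1$ for all $\lambda<\Gamma$.
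\end{proof}

\begin{remark}
Part~1 uses the integrality of $x,T,W_d,h_0$ only through $b$. If these data are fractional but $qb$ is always integer for a fixed positive integer $q$, then multiplying the constraints by $q$ gives~\eqref{key} with $q\Gamma$ in place of $\Gamma$.
\end{remark}

To evaluate $\Gamma$, we use a standard consequence of Cramer's rule.

\begin{lemma}\label{lem:det}
Let $\mu\in\C(A)$ have support $S$. There are a set $J'$ of $|S|-1$ linearly independent columns of $A$ and an integer $q\neq0$ such that $\det[A_{S,J'}\ v_S]=q\,\mu^\top v$ for all $v\in\R^m$.
\end{lemma}

\begin{proof}
By~\eqref{circuit}, $A_{S,J}$ has rank $|S|-1$. Let $J'$ index a basis of its columns. The cofactors of the last column of $[A_{S,J'}\ v_S]$ form a nonzero integer vector orthogonal to all columns of $A_{S,J}$. This vector equals $q\mu_S$ by~\eqref{circuit}, and $q$ is an integer because the entries of $\mu$ are coprime.
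\end{proof}

\begin{example}[Columnwise total unimodularity]\label{ex:tu}
By Lemma~\ref{lem:det}, $\Gamma$ is at most the largest absolute value of a minor of $[W_c\ H]$ that uses exactly one column of $H$. Hence $\Gamma=1$ if $[W_c\ H_j]$ is totally unimodular for each $j$ separately. This includes \cite[Theorem~1]{LS}.
\end{example}

\begin{example}[Covering, packing and pure integer recourse]
Suppose that no column of $W_c$ has entries of both signs, which includes the case $n_c=0$. For $\mu\in\C_+(W_c)$, condition~\eqref{circuit} forces $A_{S,J}=0$ with $A=W_c$, and hence $|S|=1$. Thus $\Gamma=\|H\|$. In particular, $u(x)-\ell(x)$ is optimal whenever $H$ has entries in $\{0,\pm1\}$, however large the entries and minors of $W_c$ are.
\end{example}

\begin{example}[Flows and fractional matchings]\label{ex:flow}
If $W_c$ is totally unimodular, then Lemma~\ref{lem:det} with $v=e_i$ gives $\kappa(W_c)=1$. The same holds if each column of $W_c$ has at most two nonzero entries, all equal to $\pm1$, because the sign vector of $\mu$ then belongs to the space~\eqref{circuit}. Suppose in addition that each column of $H$ has at most one positive and at most one negative entry, as when each parameter changes one demand or one capacity. Then $\Gamma=\|H\|$, the largest single deviation.
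\end{example}

The same argument applies to the indicator formulation $\mathcal P_\I$ of~\cite{LS,S}. Let $g(x,y)=Tx+Wy-h_0$, and let $\I_j^0,\I_j^1\subseteq[m]$ be index sets for $j\in[n_p]$. The value function and the Lagrangian are
\begin{align*}
\Q_\I(x,\xi)&=\inf_{y\in\Y}\big\{c(\xi)^\top x+d(\xi)^\top y:\ g(x,y)\ge0,\ \phi_\I(x,y,\xi)=0\big\},\\
\Lag_\I(x,\xi,\lambda)&=\inf_{y\in\Y}\big\{c(\xi)^\top x+d(\xi)^\top y+\lambda\phi_\I(x,y,\xi):\ g(x,y)\ge0\big\},
\end{align*}
where $\phi_\I(x,y,\xi)=\sum_j\sum_{i\in\I_j^{\xi_j}}g_i(x,y)$. Integral instances, optimal multipliers, $u$ and $\ell$ are defined as before. By \cite[Theorem~2]{LS}, $u(x)-\ell(x)$ is optimal in integral instances with totally unimodular $W_c$.

The exact condition is a weaker property introduced in~\cite{CGR}. A matrix is \emph{totally equimodular} if, for each set of linearly independent rows, all nonzero maximal minors of these rows have the same absolute value.

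\begin{theorem}\label{thm:indicator}
Let $W_c$ be an integer matrix. Then $\gamma\cdot(u(x)-\ell(x))$ is optimal for every feasible $x$ in all integral instances of $\mathcal P_\I$ with this matrix if and only if $\gamma\ge\kappa(W_c)$. For $\gamma=1$, this holds if and only if $W_c^\top$ is totally equimodular.
\end{theorem}

\begin{proof}
Write $A=W_c$ and $\kappa=\kappa(A)$. Let $y$ be feasible for $\Lag_\I(x,\xi,\lambda)$, and put $E=\bigcup_j\I_j^{\xi_j}$, $b=h_0-Tx-W_dy_d$ and $\theta=\kappa\,\phi_\I(x,y,\xi)$. Every $\mu\in\C(A)$ that is nonnegative outside $E$ satisfies
\[
\mu^\top(b-Ay_c)=-\mu^\top g(x,y)\le\kappa\sum_{i\in E}g_i(x,y)\le\theta.
\]
The three cases in the proof of Theorem~\ref{thm:main}, with this set $E$ in Lemma~\ref{lem:split}, give $\Lag_\I\ge\min\{\Q_\I,\ \ell(x)+\lambda/\kappa\}$. So $\gamma\ge\kappa$ is sufficient.

For necessity, use $\C(A)=-\C(A)$ to choose $\mu\in\C(A)$ with an entry $\mu_i=-\kappa$. Let $S$ be its support, and apply Lemma~\ref{lem:tight} with $s=-e_i/\kappa$. Take $\X=\{0\}$, $\Xi=\{0,1\}$, $\Y=\R_+^{n_c}\times\{0,1\}$, $\I_1^0=\emptyset$, $\I_1^1=S$, and
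\[
c=0,\qquad T=0,\qquad h_0=W_d=b,\qquad d_c=|A^\top\mu|,\qquad d_d=1.
\]
The decision $(0,1)$ has $g=0$ and cost one. For $\xi=1$, every feasible decision with $y_d=0$ costs at least $\mu^\top Ay_c=\mu^\top b=1$. Hence $\Q_\I(0,1)=1$. The decision $(\hat y,0)$ has cost zero, satisfies $g\ge0$, and has penalty $1/\kappa$ for $\xi=1$. Hence $\Q_\I(0,0)=0$ and $\Lag_\I(0,1,\lambda)\le\lambda/\kappa$. With $u=1$ and $\ell=0$, no $\gamma<\kappa$ is valid.

The last claim is a form of the known characterizations of equimodularity \cite[Section~4.1]{CGR}, and we include the argument. If $A^\top$ is totally equimodular, then the nonzero cofactors in Lemma~\ref{lem:det} have equal absolute values, so $\kappa=1$. Conversely, let $\kappa=1$ and let $J$ index linearly independent columns of $A$. Suppose that $A_{R,J}$ and $A_{R',J}$ are nonsingular and that $R'$ arises from $R$ by exchanging one row. Up to sign, their determinants are two entries of the cofactor vector that spans the left kernel of $A_{R\cup R',J}$. Padded with zeros, this vector is a multiple of a row circuit, so the determinants agree in absolute value. Any two row bases are linked by such exchanges, which completes the proof.
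\end{proof}

\section{Implications and Limits}

We now ask how large $\Gamma$ can be, how hard it is to recognize a valid multiplier, and what happens when $x$ is not integer.

\subsection{Computational Complexity}\label{sec:complexity}

Let $D_n$ be the largest determinant of an $n\times n$ matrix with entries in $[-1,1]$. It is attained by a matrix with entries $\pm1$ and is nondecreasing in $n$. Hadamard's inequality gives $D_n\le n^{n/2}$. We write $Z(\lambda)=\inf_{x\in\X}\bar\Lag(x,\lambda)$.

\begin{theorem}\label{thm:size}
Let $r\ge0$ and $w,\eta\ge1$ be integers, and consider integer matrices with $\operatorname{rank}W_c\le r$, $\|W_c\|\le w$ and $\|H\|\le\eta$.
\begin{enumerate}
\item We have $\Gamma(W_c,H)\le D_{r+1}w^r\eta$. Moreover, consider an integral instance with a finite bound $U\ge Z$ and a constant $\ell$ that is a valid choice of $\ell(x)$ for all $x\in\X$. Then $Z(\lambda)=Z$ whenever
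\begin{equation}\label{explicit}
\lambda\ge D_{r+1}\,w^r\eta\,(U-\ell).
\end{equation}
\item For fixed $r$ and $\eta$, the largest value of $\Gamma$ over these matrices is $(1-o(1))D_{r+1}w^r\eta$ as $w\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The bound on $\Gamma$ follows from Lemma~\ref{lem:det} with $v=H_j$, since $|S|\le r+1$. Under~\eqref{explicit}, inequality~\eqref{key} gives $\bar\Lag(x,\lambda)\ge\min\{\bar\Q(x),U\}\ge Z$ for all $x\in\X$. Together with $\Lag\le\Q$, this proves Part~1.

Part~2 is clear for $r=0$. For $r\ge1$, let $[M\ a]$ be a $\pm1$ matrix of order $r+1$ with last column $a$ and determinant $D_{r+1}$. Integer row operations yield a unimodular matrix $V$ and an upper triangular integer matrix $R$ of order $r$ such that $M=V\binom{R}{0}$. Put $N=V\binom{0}{I_r}$, and for large $w$ let
\[
A=tM+N,\qquad t=w-\|N\|.
\]
Then $\|A\|\le w$, and $V^{-1}[Ve_1\ A]$ is upper triangular with unit diagonal. Define $\mu\in\Z^{r+1}$ by $\mu^\top v=\det[A\ v]$ for all $v$. Since $\mu^\top Ve_1=\pm1$, the entries of $\mu$ are coprime and $\mu$ spans the kernel of $A^\top$. Thus $\mu\in\C(A)$.

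Obtain $[W_c\ H]$ from $[A\ \eta a]$ by negating the rows with $\mu_i<0$. Then $|\mu|\in\C_+(W_c)$, and
\[
\Gamma(W_c,H)\ge\eta\,\big|\det[tM+N\ \ a]\big|=\eta\big(D_{r+1}w^r+O(w^{r-1})\big).\qedhere
\]
\end{proof}

If $\X$, $\Y_d$ and the feasible values of $y_c$ lie in known bounded boxes, then $U$ and $\ell$ are obtained by bounding the objective term by term. Hadamard's inequality then turns~\eqref{explicit} into a multiplier computable in polynomial time.

For comparison, the multiplier constructed in the proof of \cite[Theorem~3]{LS} contains the factor $(n_c+n_p+2)!$. It also raises the variable bounds and the largest entries of $T$, $W$ and $H$ to powers of at least $n_c+n_p+1$. The factor multiplying $U-\ell$ in~\eqref{explicit} is linear in $\|H\|$ and does not depend on $n_p$, $T$, $W_d$ or the variable bounds. By Part~2 and Theorem~\ref{thm:main}, it is asymptotically best possible, including its leading constant.

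We next show that neither condition~\eqref{condition} nor the optimality of a given multiplier can be tested in polynomial time unless $\mathrm P=\mathrm{NP}$. The latter question is raised in \cite[Section~5.2]{LS}. Related hardness results for big-$M$ constants appear in~\cite{KLPS}. Recall that $\Delta_3^p$ is polynomial time with a $\Sigma_2^p$ oracle. We use two known results.
\begin{itemize}
\item Given a digraph and distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are node-disjoint directed paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$~\cite{FHW}.
\item Given a Boolean formula $\psi(a,v)$, call $a\in\{0,1\}^p$ \emph{good} if $\psi(a,v)$ holds for all $v$. Given that a good vector exists, it is $\Delta_3^p$-complete to decide whether the lexicographically largest good vector $a^*$ has $a^*_p=1$~\cite{K}.
\end{itemize}

\begin{theorem}\label{thm:hard}
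\begin{enumerate}
\item Deciding~\eqref{condition} is coNP-complete, even if $\|W_c\|\le2$ and $H$ is a unit vector.
\item Consider integral instances with rational costs in which $\X=\{0\}$ and both $\Xi$ and $\Y$ are full binary cubes. Deciding whether a given rational $\lambda$ is optimal is $\Delta_3^p$-complete, even for $\lambda=u(0)-\ell(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} A violating pair $(\mu,J)$ has polynomial size by Lemma~\ref{lem:det} and can be checked by linear algebra. So the problem is in coNP.

Given a disjoint paths instance, delete the arcs entering $s_1$ or $s_2$ and the arcs leaving $t_1$ or $t_2$. Merge $t_1$ and $s_2$ into a node $v$, and delete all loops. The answer is yes exactly when some simple directed path from $s_1$ to $t_2$ passes through $v$.

Add new nodes $s_0,t_0$ and arcs $a=(s_0,s_1)$ and $(t_2,t_0)$. Assign gain $2$ to $s_1$, gain $1/2$ to $v$ and $t_2$, and gain $1$ to the remaining nodes. Let $W_c$ have one row per arc and one column per node other than $s_0,t_0$. Choose its entries in $\{0,\pm1,\pm2\}$ so that $\nu^\top(W_c)_i=0$ says that the outflow of $\nu$ at $i$ equals the gain of $i$ times the inflow. Let $H=e_a$, so that $\Gamma$ is the maximum of $\mu_a$ over $\C_+(W_c)$.

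If the path exists, extend it by the two new arcs. The flow $2,4,\dots,4,2,\dots,2,1$ along it is a row circuit with $\mu_a=2$, so~\eqref{condition} fails.

Suppose that the path does not exist. Let $\mu\in\C_+(W_c)$ have $\mu_a>0$, with $S$ and $J$ as in~\eqref{circuit}. It suffices to find an integer vector $\nu$ in the space~\eqref{circuit} with $\nu_a=1$, since this forces $\mu_a=1$. Start with $a$ and follow arcs of $S$ until reaching a node outside $J$ or a node already visited. This is possible because a node of $J$ with positive inflow has positive outflow. We define $\nu$ on the traversed arcs, with $\nu_a=1$, and set it to zero elsewhere.
\begin{itemize}
\item If the walk is a simple path, then it leaves at most one of $v$ and $t_2$. Propagating the flow along it gives values in $\{1,2\}$.
\item Otherwise, the walk closes a cycle. The cycle avoids $s_1$, and the walk avoids $t_2$. The cycle contains $v$, since otherwise its incidence vector would lie in the space~\eqref{circuit} without being a multiple of $\mu$. Put $\nu=4$ on the cycle arcs from the node where the cycle is entered up to $v$; there are none if it is entered at $v$. Put $\nu=2$ on all other traversed arcs except $a$.
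\end{itemize}
In both cases $\nu$ satisfies the equations of all nodes in $J$. Hence~\eqref{condition} holds.

\emph{Part 2.} The values $\bar\Q(0)$ and $\bar\Lag(0,\lambda)$ are infinite or rational of polynomial size. Deciding whether either is at least a given threshold is in $\Sigma_2^p$, because fixing $\xi$ and $y$ leaves at most a linear program in $z$. Binary search therefore computes both values, so the problem is in $\Delta_3^p$.

Given $\psi$, let $\xi=(\xi_0,\xi')\in\{0,1\}^{1+p}$, and use binary second-stage variables $a,v,s,t$. Impose $a=\xi'$, $t\le2-2\xi_0$, and the condition
\[
s=1\quad\text{or}\quad\neg\psi(a,v)\quad\text{or}\quad(t=1\text{ and }a_p=0).
\]
The latter is expressed by linear inequalities with one auxiliary binary variable per gate. The cost is $f(\xi')s$, where $f(\xi')=2^p+\sum_{j=1}^p2^{p-j}\xi'_j$. Take $\ell=0$ and $\lambda=u=2^{p+1}-1$.

If $\xi'$ is not good, then $\Q(0,\xi)=0$. If it is good, then $\Q(0,\xi)\le f(\xi')$, with equality for $\xi_0=1$. So $\bar\Q(0)=f(a^*)$, and only scenarios with $\xi'=a^*$ can attain this value. Consider~\eqref{L} for such a scenario, and write $z=(z_0,z')$.

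If $a_p^*=1$, then every feasible point with $s=0$ has $z'=a\ne a^*$ and pays a penalty of at least $\lambda\ge f(a^*)$. Every point with $s=1$ also costs at least $f(a^*)$, so $\lambda$ is optimal. If $a_p^*=0$, then the choice $a=z'=a^*$, $z_0=1/2$, $t=1$, $s=0$ has value $\lambda/2<2^p\le f(a^*)$ for both values of $\xi_0$. So $\lambda$ is not optimal.
\end{proof}

\subsection{Continuous First-Stage Decisions}\label{sec:continuous}

The assumption $\X\subseteq\Z^{n_1}$ cannot be dropped from Theorem~\ref{thm:size}, even with totally unimodular data and relatively complete recourse.

\begin{example}[No finite multiplier]\label{ex:continuous}
Let $\X=[0,1]$, $\Xi=\Y=\{0,1\}$ and
\[
\Q(x,\xi)=\min_{y\in\Y}\{(1-\xi)x+y:\ x+y\ge\xi\}.
\]
Then $\Q(x,0)=x$, and $\Q(x,1)=1$ for $x<1$, so $Z=1$. On the other hand, $\Lag(x,0,\lambda)=x$ and $\Lag(x,1,\lambda)=\min\{1,\lambda(1-x)\}$. Hence $Z-Z(\lambda)=1/(1+\lambda)>0$ for every $\lambda\ge0$.
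\end{example}

Lemma~\ref{lem:split} shows that this is the slowest possible rate. Let
\[
\X=\{x=(x_c,x_d)\in B^0\times\X_d:\ Fx\ge f\},
\]
where $B^0\subseteq\R^k$ is an integer box, $\X_d$ is a set of integer vectors, and $F,f,T,W,H,h_0$ are integer. With $N$ scenarios, the continuous variables have the constraint matrix
\[
A^{(N)}=\begin{bmatrix}F_c&&&\\ T_c&W_c&&\\ \vdots&&\ddots&\\ T_c&&&W_c\end{bmatrix}.
\]
We split its row circuits into blocks $(\mu^0,\mu^1,\dots,\mu^N)$ and define
\[
K=\max\Big\{\sum_{i=1}^{k+1}\|H^\top\mu^i\|:\ \mu\in\C_+(A^{(k+1)})\Big\}.
\]
Only $k+1$ scenario blocks appear, however large $\Xi$ is. By Lemma~\ref{lem:det}, $K\le(k+1)D_{r+1}w^r\|H\|$ with $r=k+(k+1)n_c$ and $w=\max\{1,\|F_c\|,\|T_c\|,\|W_c\|\}$. So $K$ has polynomial encoding length.

\begin{theorem}\label{thm:continuous}
In this setting, let $Z$ be finite, and let $\ell<Z$ be a lower bound on $c(\xi)^\top x+d(\xi)^\top y$ over $x\in B^0\times\X_d$, $y\in\Y$ and $\xi\in\Xi$. Then
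\[
0\le Z-Z(\lambda)\le\frac{K(Z-\ell)^2}{\lambda+K(Z-\ell)}\quad\text{for all }\lambda>0.
\]
Example~\ref{ex:continuous}, where $K=1$ and $\ell=0$, attains the upper bound for every $\lambda$.
\end{theorem}

\begin{proof}
We first claim that a row circuit $\mu$ of $A^{(N)}$ has at most $k+1$ nonzero blocks among $\mu^1,\dots,\mu^N$. Otherwise, multiply $k+1$ of the nonzero blocks by arbitrary scalars and set all other blocks to zero. The equations in~\eqref{circuit} for second-stage columns remain valid, since each involves a single block. The first-stage columns impose at most $k$ equations on the $k+1$ scalars. So the space~\eqref{circuit} contains a nonzero vector with smaller support than $\mu$, a contradiction. Deleting or inserting zero scenario blocks preserves row circuits. Hence $\sum_{i\ge1}\|H^\top\mu^i\|\le K$ for every $N$ and every $\mu\in\C_+(A^{(N)})$.

Let $V>Z(\lambda)$, and put $\theta=K(V-\ell)/\lambda$, which is positive since $Z(\lambda)\ge\ell$. We show that
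\begin{equation}\label{gap}
V-\ell\ge(1-\theta)(Z-\ell).
\end{equation}
This is clear if $\theta\ge1$, so let $\theta<1$. There are $x\in\X$ and, for each $\xi\in\Xi$, a point $(y^\xi,z^\xi)$ that is feasible in~\eqref{L} with value at most $V$. In particular, $\phi(z^\xi,\xi)\le(V-\ell)/\lambda$.

Fix all discrete components, and collect $x_c$ and the vectors $y_c^\xi$ in a point $p$ of the integer box $B^0\times B^{|\Xi|}$. Let $A=A^{(|\Xi|)}$, and let $b$ be the integer vector with blocks $f-F_dx_d$ and $h(\xi)-T_dx_d-W_dy_d^\xi$. Every $\mu\in\C_+(A)$ satisfies
\[
\mu^\top(b-Ap)\le\sum_{\xi\in\Xi}\|H^\top\mu^\xi\|\,\phi(z^\xi,\xi)\le\theta.
\]
Lemma~\ref{lem:split} gives $p=(1-\theta)p'+\theta p''$ with $Ap'\ge b$ and both points in the box. The point $p'$ defines a decision in $\X$ with a feasible recourse for every scenario, so its cost is at least $Z$ in some scenario. In that scenario, $p''$ costs at least $\ell$ and $p$ costs at most $V$. This proves~\eqref{gap}.

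Substituting for $\theta$ gives $V-\ell\ge\lambda(Z-\ell)/(\lambda+K(Z-\ell))$. The upper bound follows by letting $V$ decrease to $Z(\lambda)$, and the lower bound follows from $\Lag\le\Q$.
\end{proof}

\subsection{Algorithmic and Practical Considerations}\label{sec:practice}

The algorithms of~\cite{LS} certify their final upper bound by solving an additional problem with indicator constraints. For integral instances, inequality~\eqref{key} provides a certificate that needs no further optimization. Let $\Gamma'$ be any upper bound on $\Gamma$, and suppose that the value computed by the algorithm satisfies
\[
\bar\Lag(x,\lambda)<\ell(x)+\lambda/\Gamma'.
\]
Then the minimum in~\eqref{key} must equal $\Q(x,\xi)$ for every $\xi\in\Xi$. Hence $x$ is feasible and $\lambda$ is optimal. The test does not require $u(x)$, and it succeeds for every feasible $x$ once $\lambda>\Gamma'(\bar\Q(x)-\ell(x))$. The same test applies to $\mathcal P_\I$ with $\kappa(W_c)$ in place of $\Gamma$.

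We expect this test to be most useful when $\Gamma$ is small and known, as in Examples~\ref{ex:tu}--\ref{ex:flow}, although we have not evaluated it numerically. The constant $\Gamma$ is exact over all instances that share $W_c$ and $H$, and a particular instance may admit a much smaller multiplier. By Theorem~\ref{thm:main}, any smaller factor must exploit further data, such as the costs or right-hand sides. By Theorem~\ref{thm:hard}, no efficiently checkable condition covers all instances unless $\mathrm P=\mathrm{NP}$.

\begin{thebibliography}{99}

\bibitem{BNP} A.~Bhardwaj, V.~Narayanan, and A.~Pathapati. Exact augmented Lagrangian duality for mixed integer convex optimization. arXiv:2209.13326, 2022.

\bibitem{CGR} P.~Chervet, R.~Grappe, and L.-H.~Robert. Principally box-integer polyhedra and equimodular matrices. arXiv:1804.08977, 2018.

\bibitem{CGST} W.~Cook, A.~M.~H.~Gerards, A.~Schrijver, and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Mathematical Programming}, 34:251--264, 1986.

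\bibitem{ENV} F.~Ekbatani, B.~Natura, and L.~A.~V\'egh. Circuit imbalance measures and linear programming. In \emph{Surveys in Combinatorics 2022}. Cambridge University Press, 2022.

\bibitem{FAS} M.~J.~Feizollahi, S.~Ahmed, and A.~Sun. Exact augmented Lagrangian duality for mixed integer linear programming. \emph{Mathematical Programming}, 161:365--387, 2017.

\bibitem{FHW} S.~Fortune, J.~Hopcroft, and J.~Wyllie. The directed subgraph homeomorphism problem. \emph{Theoretical Computer Science}, 10:111--121, 1980.

\bibitem{GAD} X.~Gu, S.~Ahmed, and S.~S.~Dey. Exact augmented Lagrangian duality for mixed integer quadratic programming. \emph{SIAM Journal on Optimization}, 30:781--797, 2020.

\bibitem{KLPS} T.~Kleinert, M.~Labb\'e, F.~Plein, and M.~Schmidt. There's no free lunch: on the hardness of choosing a correct big-M in bilevel optimization. \emph{Operations Research}, 68:1716--1721, 2020.

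\bibitem{K} M.~W.~Krentel. Generalizations of Opt~P to the polynomial hierarchy. \emph{Theoretical Computer Science}, 97:183--198, 1992.

\bibitem{LL} G.~Laporte and F.~V.~Louveaux. The integer L-shaped method for stochastic integer programs with complete recourse. \emph{Operations Research Letters}, 13:133--142, 1993.

\bibitem{LSch} H.~Lefebvre and M.~Schmidt. Exact augmented Lagrangian duality for nonconvex mixed-integer nonlinear optimization. Optimization Online, 2024.

\bibitem{LS} H.~Lefebvre and A.~Subramanyam. Correction to: A Lagrangian dual method for two-stage robust optimization with binary uncertainties. arXiv:2411.04307, 2024.

\bibitem{NW} G.~L.~Nemhauser and L.~A.~Wolsey. A recursive procedure to generate all cuts for 0--1 mixed integer programs. \emph{Mathematical Programming}, 46:379--390, 1990.

\bibitem{R} R.~T.~Rockafellar. The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and Its Applications}, pages 104--127. University of North Carolina Press, 1969.

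\bibitem{S} A.~Subramanyam. A Lagrangian dual method for two-stage robust optimization with binary uncertainties. \emph{Optimization and Engineering}, 23:1831--1871, 2022.

\bibitem{ZJS} B.~Zhou, R.~Jiang, and S.~Shen. Bilevel mixed-integer linear programs with binary tender. arXiv:2509.02370, 2025.

\end{thebibliography}

\end{document}
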